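# Loss of the Convergence Guarantee of GBAS/tdev under Last–Found Tie Breaking

Claude

*Autonomous unpublished manuscript*

**Keywords:** Analysis of algorithms, Ant Colony Optimization, convergence, counterexamples, stochastic approximation, tie breaking.

## 1 Introduction

Ant Colony Optimization (ACO) constructs solutions of a combinatorial problem by random walks in a graph and uses pheromone values to shift the transition probabilities towards good walks. Gutjahr [3] gave an ACO algorithm, GBAS/tdev, with a guarantee comparable to Hajek's theorem [6] for Simulated Annealing. In iteration $n$, it reinforces the best path found so far with an evaporation factor $\rho_n$. If

$$\rho_n\le 1-\frac{\log n}{\log(n+1)}\ \text{ for all large } n,\qquad \sum_n\rho_n=\infty, \tag{1}$$

then on every instance the pheromone almost surely concentrates on one optimal path. In particular, the probability $P_n$ that a given ant traverses an optimal path in iteration $n$, given the current pheromone values, tends to one.

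This theorem is proved for the *first–found* rule, under which only a strictly better path replaces the stored one. Under the *last–found* rule, an equally good path replaces it as well, which is known to help on plateaus [12]. Remark 1 of [3] asserts that the convergence proof extends to this rule. The stored path itself may then keep changing. Still, one expects $P_n\to1$, because from some iteration on only optimal paths are reinforced.

Two lines of earlier work bear on this expectation:

1. Remark 1 of [3] appeals to [4], which treats several optimal paths, but with a constant evaporation factor. Stützle and Dorigo [13] use the first–found rule. So do Manthey, van Rhijn, Safari and Vredeveld [10], who extend Gutjahr's theorem to $\rho_n=\alpha/n$ with $\alpha<1/(2L)$, where $L$ bounds the length of an optimal path. None of these results covers last–found ties with vanishing evaporation.

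2. Merkle and Middendorf [11] and Blum and Dorigo [2] show by deterministic models and experiments that constraints can bias the pheromone dynamics. Kious, Mailler and Schapira [8] prove that a different ant process, which reinforces whole trajectories, fails to find shortest paths. In these models suboptimal walks continue to be reinforced.

We show that the expectation is false, and we determine how much of the guarantee can be saved. For GBAS/tdev with the last–found rule and any fixed number of ants, we prove the following.

1. There are 0–1 linear programs with $5r$ variables on which, for every schedule satisfying (1), $P_n\to(0.7733\ldots)^r$ *with probability one*. The same holds for the schedules of [10] (Theorem 4.1).

2. On one program with ten variables, *no nonincreasing schedule* gives $P_n\to1$ almost surely (Theorem 4.2).

3. On certain instances with $m$ bits, every schedule satisfying (1) leads with positive probability to a limit of $P_n$ that is $O(m^62^{-m})$. This is tight up to the polynomial factor, so the worst–case guarantee that remains is essentially that of Random Search (Theorem 4.3).

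4. The guarantee can be restored on all instances by evaporating in widely spaced pulses. Pulse sizes $\varepsilon_j$ with $\varepsilon_j\log j\to\infty$ suffice, and sizes with $\varepsilon_j\log j\to0$ do not (Theorem 4.4 and its Corollary).

The theorems of [3] are not affected. Also, under (1) an optimum is still found and stored. What fails is the convergence of the ants' behavior, which is the property that distinguishes the guarantee from that of Random Search.

## 2 The Algorithm

We use the framework of [3], without visibility values.

**Definition 2.1.** An *instance* consists of a finite directed graph $(\mathcal V,\mathcal A)$ with a start node, a nonempty set of *feasible paths*, and a cost for each of them. Feasible paths begin at the start node, repeat no node, and cannot be extended without a repetition. For a path $w$ with $L(w)$ arcs, $\tau[w]$ is the vector with entry $1/L(w)$ on the arcs of $w$ and $0$ elsewhere.

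An ant begins at the start node. In each step it considers the arcs that keep its walk a prefix of a feasible path, and chooses one with probability proportional to its pheromone value. Initially all values are $1/|\mathcal A|$. A *schedule* is a deterministic sequence of numbers $\rho_n\in(0,1)$. Iteration $n=1,2,\ldots$ runs as follows:

1. Ants $1,\ldots,S$ independently construct paths, using the pheromone vector $\tau(n)$.
2. The paths are examined in this order. A path is stored if none is stored yet, or if its cost is *at most* that of the stored path. Let $\hat w(n)$ be the stored path at the end.
3. The pheromone is updated by

$$\tau(n+1)=(1-\rho_n)\,\tau(n)+\rho_n\,\tau[\hat w(n)]. \tag{2}$$

The only change from [3] is "at most" in step 2. Let $\mathcal F_n$ be the history before iteration $n$, and put

$$\pi_n=\prod_{k<n}(1-\rho_k),\qquad t_n=\sum_{k<n}\rho_k,\qquad \bar\rho_n=\sup_{k\ge n}\rho_k .$$

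Let $E$ be the event that an optimal path is ever traversed. By Lévy's conditional Borel–Cantelli lemma, $\sum P_n<\infty$ almost surely outside $E$.

**Definition 2.2.** A *binary instance* is a nonempty set $X\subseteq\{0,1\}^m$ with a cost function, encoded on the usual chain graph. This graph has nodes $v_0,\ldots,v_m$, with start node $v_0$, and two paths of length two from $v_{i-1}$ to $v_i$, one for each value of bit $i$. The set of optimal strings is $X^*$.

On the chain graph, the two arcs leaving $v_{i-1}$ always carry total pheromone $1/(2m)$. Let $p_i(n)$ be the share belonging to the value 1. Identifying paths with strings, we have $p_i(1)=1/2$ and

$$p(n+1)=(1-\rho_n)p(n)+\rho_n\hat w(n),\qquad \pi_n/2\le p_i(n)\le1-\pi_n/2. \tag{3}$$

Bit $i$ is *free* for $x\in X$ if both of its values continue $x_1\ldots x_{i-1}$ to a prefix of a feasible string. Otherwise it is *forced*. An ant constructs $x$ with probability

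$$P_p(x)=\prod_{i\text{ free for }x}p_i^{x_i}(1-p_i)^{1-x_i}.$$

We define

$$Q(p)=\sum_{x\in X^*}P_p(x),\qquad \mu(p)=\frac1{Q(p)}\sum_{x\in X^*}P_p(x)\,x, \tag{4}$$

so that $P_n=Q(p(n))$.

**Remark.** In all our examples, feasibility of a prefix is easy to decide, as [3] requires for practical implementations.

## 3 Description by a Differential Equation

In this section we fix a binary instance and assume $\sum\rho_n=\infty$. We compare $p(n)$ with the solutions of

$$\dot p=F(p),\qquad F(p)=\mu(p)-p. \tag{5}$$

Differential equations have been used for ACO before, for example in [5]. Lemmas 3.2 and 3.3 adapt standard arguments of stochastic approximation [1], and the correction term $h_n$ below comes from the perturbed test function method [9]. Constants may depend on the instance and on $S$, but not on the schedule.

**Lemma 3.1.** *On the convex hull $H$ of $X^*$ we have $Q\ge2^{-m}$. On the event $E$, the distance from $p(n)$ to $H$ tends to zero, and hence $\liminf P_n\ge2^{-m}$.*

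**Proof.** Write $p\in H$ as a convex combination $\sum\lambda_xx$ of optimal strings with positive weights. Inserting the factors for the forced bits can only decrease $P_p(x)$. Therefore

$$\sum_x\lambda_x\log P_p(x)\ge\sum_i\big[p_i\log p_i+(1-p_i)\log(1-p_i)\big]\ge-m\log2,$$

and some optimal $x$ has $P_p(x)\ge2^{-m}$. Once $\hat w(n)$ is optimal, (3) multiplies the distance to $H$ by at most $1-\rho_n$. □

Choose a closed convex neighborhood of $H$ in $[0,1]^m$ on which $Q>0$. Let $G$ be the convex hull of this neighborhood and $[1/4,3/4]^m$. The added points lie in the open cube, so $Q$ is bounded away from zero on the compact set $G$, and $F$ is smooth there. Euler polygons of (5) with steps at most one stay in $G$. Hence so does the flow $\varphi_t$ of (5), for $t\ge0$.

Let $E_n\in\mathcal F_n$ be the event that $\hat w(n-1)\in X^*$ and $p(n)\in G$. These events increase to $E$. Put $\kappa(p)=(1-Q(p))^S$, and fix $\theta\in(0,1)$ with $\kappa\le\theta$ on $G$. On $E_n$, with probability $\kappa(p(n))$ no ant is optimal and the stored string stays. Otherwise the stored string is that of the last optimal ant, and its conditional mean is $\mu(p(n))$. Thus

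$$\mathbb E[\hat w(n)-\mu(p(n))\mid\mathcal F_n]=\kappa(p(n))\,\big(\hat w(n-1)-\mu(p(n))\big).$$

To remove this memory, define

$$h_n(p,x)=\sum_{j\ge0}\rho_{n+j}\,\kappa(p)^{j+1}\,(x-\mu(p)),\qquad \hat h_n=h_n(p(n),\hat w(n-1)).$$

Both $h_n$ and its derivative in $p$ are $O(\bar\rho_n)$ on $G$. By the preceding identity,

$$M_n=\rho_n\big(\hat w(n)-\mu(p(n))\big)+h_{n+1}(p(n),\hat w(n))-\hat h_n \tag{6}$$

satisfies $\mathbb E[M_n\mid\mathcal F_n]=0$ on $E_n$. On the same event, we measure the noise by

$$\Delta_n=\max_{l\ge n:\ t_l-t_n\le1}\Big|\sum_{k=n}^{l-1}\rho_k\big(\hat w(k)-\mu(p(k))\big)\Big| .$$

**Lemma 3.2.** *For each $\eta>0$ there is $\gamma>0$ such that, if $\bar\rho_N\le\gamma$, then on $E_N$*

$$\mathbb P\Big(\sup_{n\ge N}\Delta_n>\eta\ \Big|\ \mathcal F_N\Big)\le2m\sum_{n\ge N}e^{-\gamma/\rho_n}.$$

*In particular, $\Delta_n\to0$ almost surely on $E$ if*

$$\sum_ne^{-\gamma/\rho_n}<\infty\quad\text{for every }\gamma>0. \tag{7}$$

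**Proof.** By (6), the $k$-th summand in $\Delta_n$ equals $M_k+\hat h_k-\hat h_{k+1}+O(\rho_k\bar\rho_k)$. So the sum differs from $\sum M_k$ by $O(\bar\rho_N)$, which is at most $\eta/2$ for small $\gamma$.

We have $M_k=O(r_k)$, where $r_k=(1-\theta)\sum_{j\ge0}\theta^j\rho_{k+j}$. Divide the indices from $N$ on into consecutive blocks $I$ with $1\le\sum_{k\in I}\rho_k\le2$. Since $\sum_{k\in I}\rho_{k+j}\le2+j$, we get $\sum_{k\in I}r_k=O(1)$, and so $\sum_{k\in I}r_k^2=O(\max_{k\in I}r_k)$.

Apply the maximal Azuma–Hoeffding inequality to each coordinate. The probability that some initial partial sum of the $M_k$ in block $I$ has norm above $\eta/6$ is at most $2m\exp(-\gamma'/\max_{k\in I}r_k)$, where $\gamma'>0$ depends on $\eta$. The range of summation in $\Delta_n$ meets at most two blocks. Hence the probability in question is at most $2m\sum_{k\ge N}e^{-\gamma'/r_k}$.

Finally, $x\mapsto e^{-\gamma'/x}$ is convex on $(0,\gamma'/2]$. For $\gamma\le\gamma'/2$, Jensen's inequality bounds the last expression by $2m\sum_{k\ge N}e^{-\gamma/\rho_k}$. □

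**Lemma 3.3.** *Let $p^\circ\in G$ be an asymptotically stable equilibrium of (5), and let $K\subseteq G$ be a compact subset of its domain of attraction. There is $\eta>0$ such that $p(n)\to p^\circ$ for every realization in $E_N$ that satisfies*

$$p(N)\in K,\qquad \sup_{n\ge N}(\Delta_n+\rho_n)\le\eta,\qquad \Delta_n+\rho_n\to0 .$$

**Proof.** Let $N\le n\le l$, $t_l-t_n\le T$ and $\eta\le1/2$. By (3), $p(l)$ differs from $p(n)+\sum_{k=n}^{l-1}\rho_kF(p(k))$ by at most $(2T+1)\sup_{k\ge n}\Delta_k$. The points $\varphi_{t_k-t_n}(p(n))$ satisfy the same relation with error $O(T\bar\rho_n)$. The discrete Gronwall inequality gives

$$|p(l)-\varphi_{t_l-t_n}(p(n))|\le \mathrm{const}(T)\cdot\sup_{k\ge n}(\Delta_k+\rho_k). \tag{8}$$

Enlarge $K$ so that it contains all points of $G$ within some distance $\delta>0$ of $p^\circ$. The convergence $\varphi_t\to p^\circ$ is uniform on $K$. Choose $T\ge1$ with $|\varphi_t-p^\circ|\le\delta/2$ on $K$ for all $t\ge T$. For small $\eta$, (8) shows that $p(n)\in K$ implies $p(l)\in K$ whenever $T\le t_l-t_n\le2T+2$. By induction, $p(l)\in K$ whenever $t_l\ge t_N+T$.

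Now fix any $T'$, and for large $l$ apply (8) with $T'\le t_l-t_n\le T'+1$. This gives $\limsup|p(l)-p^\circ|\le\sup_{t\ge T',\,p\in K}|\varphi_t(p)-p^\circ|$. Let $T'\to\infty$. □

The same proof applies to any group of coordinates whose drift depends only on these coordinates.

The next lemma excludes convergence to certain corners of the cube. At these corners the noise vanishes and (5) has no positive eigenvalue, so the usual theorems on avoiding unstable points do not apply.

**Lemma 3.4.** *Let $y$ be one of the functions $p_i$ or $1-p_i$, and let $U=e^{\ell}/y$, where $\ell$ is affine in $p$. Suppose that $\nabla U\cdot F\le-\gamma<0$ at all points of a closed set $D\subseteq G$ at which $y>0$. If*

$$\liminf_{n\to\infty}\ \bar\rho_n/\pi_n^3=0, \tag{9}$$

*then the event that $E$ occurs and $p(n)\in D$ for all large $n$ has probability zero.*

**Proof.** On the cube, $U$ lies between two positive multiples of $1/y$. Its first and second derivatives are $O(y^{-2})$ and $O(y^{-3})$.

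Let $R$ be a large constant, take $N$ with $\bar\rho_N/\pi_N^3$ sufficiently small, and put $y_0=R\bar\rho_N^{1/3}$. Then $y(N)\ge\pi_N/2\ge y_0$. On $E_N$, let $\nu$ be the first $n\ge N$ with $y(n)<y_0$ or $p(n)\notin D$, and set

$$Y_n=U(p(n))+\nabla U(p(n))\cdot\hat h_n .$$

One iteration reduces $y$ by at most one half. For $N\le n\le\nu$, the second term of $Y_n$ is therefore $O(\bar\rho_N/y_0)$ times the first, and $Y_n$ lies between $U(p(n))/2$ and $2U(p(n))$. For $N\le n<\nu$, Taylor's formula and (6) give

$$Y_{n+1}-Y_n=\rho_n(\nabla U\cdot F)(p(n))+\nabla U(p(n))\cdot M_n+O(\rho_n\bar\rho_N/y_0^3).$$

If $R$ is large enough, the conditional expectation of this is at most $-\gamma\rho_n/2$.

So $Y_{n\wedge\nu}$ is a nonnegative supermartingale, and $\sum_{N\le n<\nu}\rho_n$ has finite expectation. Hence $\nu<\infty$ almost surely. Since $Y_N=O(1/\pi_N)$, optional stopping bounds the probability of $y(\nu)<y_0$ by $O(y_0/\pi_N)$. Consequently,

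$$\mathbb P\big(E_N\text{ and }p(n)\in D\text{ for all }n\ge N\big)=O\big(\bar\rho_N^{1/3}/\pi_N\big).$$

The events on the left increase with $N$, and by (9) the bound tends to zero along a subsequence. □

## 4 Results

Our counterexamples are built from the following 0–1 program, which we call the *basic instance*:

$$\begin{aligned}\text{minimize}\quad&2x_1+x_2+x_3+x_4+x_5\\ \text{subject to}\quad&1-x_1\le x_2+x_i\le1\quad(i=3,4),\qquad x_2\le x_5\le1-x_1 .\end{aligned} \tag{10}$$

Its feasible strings are $01001$, $10{*}{*}0$ and $0011{*}$, where each $*$ is an arbitrary bit. The optimal ones, of cost 2, are

$$A=01001,\qquad B=10000,\qquad C=00110 .$$

They are constructed with probabilities

$$\begin{aligned}P_p(A)&=(1-p_1)p_2,\\ P_p(B)&=p_1(1-p_3)(1-p_4),\\ P_p(C)&=(1-p_1)(1-p_2)(1-p_5).\end{aligned} \tag{11}$$

The idea is that forced moves are reinforced too, and then mislead ants for which the same bit is free. In this way $B$ harms $A$ at bit 2, $C$ harms $B$ at bits 3 and 4, and $A$ harms $C$ at bit 5. This is a cyclic competition of the rock–scissors–paper type (cf. [7]).

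**Theorem 4.1.** *Concatenate $r$ copies of the basic instance and add their costs, so that $m=5r$. Suppose that*

$$\sum_n\rho_n=\infty,\qquad \limsup_{n\to\infty}\,n\rho_n<1/m .$$

*Then with probability one the pheromone values converge, and*

$$P_n\to q^r,\qquad q=1-u+u^2=0.7733\ldots,$$

*where $u=0.34729\ldots$ is the root of $u^3-3u+1$ in $(0,1)$.*

The hypothesis holds under (1), and for $\rho_n=\alpha/n$ with $0<\alpha<1/m$. The latter range includes that of [10].

**Proof.** Parts (a) to (d) concern equation (5) for a single copy. Here $H$ is the triangle with corners $A,B,C$.

(a) *The corners.* For a corner $V$, put $z_i=|p_i-V_i|$ and $\|z\|=\sum z_i$. Define another corner $V'$, a coordinate $y$ and a linear form $\lambda$ by the following table. The vector $\chi$ marks the bits in which $V$ and $V'$ differ.

| $V$ | $V'$ | $\chi$ | $y$ | $Q$, up to $O(\Vert z\Vert^2)$ | $Q\cdot(1+\dot y/y)$ | $\lambda(z)$ |
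|---|---|---|---|---|---|---|
| $A$ | $B$ | $11001$ | $z_1$ | $1-z_2$ | $(1-z_3)(1-z_4)$ | $z_2-z_3-z_4$ |
| $B$ | $C$ | $10110$ | $z_1$ | $1-z_3-z_4$ | $1-(1-z_2)z_5$ | $z_3+z_4-z_5$ |
| $C$ | $A$ | $01111$ | $z_2$ | $1-z_1-z_5$ | $1-z_1$ | $z_5$ |

The fifth and sixth columns follow from (11). In each row, $P_p(V')=y+O(\|z\|^2)$, and the third optimal string has probability $O(\|z\|^2)$. Hence

$$\dot z=y\chi-z+O(\|z\|^2),\qquad \dot y/y=\lambda(z)+O(\|z\|^2).$$

Moreover, $\lambda(\chi)\ge1$ in each row. For $U=\exp(\|z\|/5-\lambda(z))/y$ we obtain

$$\dot U/U=-\|z\|/5+y\big(\|\chi\|/5-\lambda(\chi)\big)+O(\|z\|^2)\le-\|z\|/6$$

near $V$. Since $\|z\|\ge y$, it follows that $\nabla U\cdot F\le-\gamma<0$ at all points of the cube near $V$ with $y>0$.

(b) *The equilibria.* Write points of $H$ as $aA+bB+cC=(b,a,c,c,a)$, and put $s=a+b=1-c$ and $g=a(1-a)$. Then

$$1-Q=b(1-s^2)+(1-b)g, \tag{12}$$

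which vanishes only at the corners. Multiplying $F$ by $Q$ does not change the orbits. On $H$ it turns (5) into

$$\dot a=af_1,\qquad \dot b=b(1-b)f_2,\qquad\text{where}\quad f_1=(1-b)g-bs^2,\quad f_2=s^2-1+g. \tag{13}$$

The side $a=0$ is invariant, with motion from $B$ to $C$. The side $b=0$ is invariant, with motion from $C$ to $A$. Let $\Gamma$ be the union of these two closed sides. The function $\psi=p_2-p_1$ maps $\Gamma$ bijectively onto $[-1,1]$ and the corners to $-1,0,1$. At all other points of $\Gamma$ we have $\dot\psi>0$. On the open third side, $\dot c=ab^2>0$, so the flow enters the triangle there.

An equilibrium in $H\setminus\Gamma$ satisfies $f_1=f_2=0$, that is, $b=g$ and $s^2=1-g$. With $u=1-a$ we get $s=1-u^2$, and the second equation becomes $u^3-3u+1=0$. So there is exactly one such equilibrium $p^\circ$. It has

$$(a,b,c)=(1-u,\ u-u^2,\ u^2),\qquad Q(p^\circ)=1-b=q .$$

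The Jacobian of (13) at this point is

$$\begin{pmatrix}a[(1-b)(1-2a)-2bs]&-a(1+2bs)\\ b(1-b)(1+2b)&2b(1-b)s\end{pmatrix}\approx\begin{pmatrix}-0.414&-0.913\\0.255&0.308\end{pmatrix},$$

with each entry accurate to $0.001$. Its trace is negative and its determinant is positive. Since $\mu$ takes values in the plane of $H$, the other three eigenvalues of the Jacobian of $F$ equal $-1$. Thus $p^\circ$ is linearly stable for (5) in all five dimensions.

(c) *There is no periodic orbit in $H$.* By (b), such an orbit would lie in the open triangle. In the coordinates $\log a$ and $\log(b/(1-b))$, the vector field (13) is $f=(f_1,f_2)$, and

$$\operatorname{div}f=a(1-b)(1-2a)+2bs(1-s).$$

For $\phi=a^2b/(1-b)^3$ we have $\dot\phi/\phi=2f_1+(1+2b)f_2=3g-2b+s^2-1$. Adding these two expressions gives

$$\phi^{-1}\operatorname{div}(\phi f)=-(2a-1)^2+b\,\big[2a^2+3s-2s^2-2\big]. \tag{14}$$

The bracket is at most $2a^2-7/8$. For $a\le5/8$ this is negative, and so is (14). For $a>5/8$ the bracket is less than $4(a-5/8)$, and $b<1-a$. Then (14) is less than

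$$-(2a-1)^2+4(1-a)(a-5/8)=-8a^2+\tfrac{21}2a-\tfrac72,$$

which is negative because its discriminant is $-7/4$. Dulac's criterion now excludes periodic orbits.

(d) *Every solution starting in $H\setminus\Gamma$ or in the open cube converges to $p^\circ$.* Along any solution, $p_i$ and $1-p_i$ decay at most like $e^{-t}$. For the solutions in question, the three functions $y$ of (a) therefore stay positive. Such a solution cannot converge to a corner, since $U$ would become negative.

Nor can its distance from $\Gamma$ tend to zero. Otherwise, $\psi$ would eventually cross any given level other than $-1,0,1$ only upwards. So $\psi$ would converge, and the solution would converge to an equilibrium in $\Gamma$, which is a corner.

Let the solution start in $H\setminus\Gamma$, and let $\Omega$ be its limit set. By the Poincaré–Bendixson theorem, a compact planar limit set with finitely many equilibria is either a periodic orbit, or consists of equilibria and orbits connecting them [14, Section 7.3]. The first case is excluded by (c). We have just seen that $\Omega$ contains a point outside $\Gamma$, and that the orbit of this point cannot converge to a corner. Hence $p^\circ\in\Omega$, and by stability the solution converges to $p^\circ$.

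A solution starting in the open cube approaches $H$ but not $\Gamma$. It therefore has a limit point in $H\setminus\Gamma$. As the domain of attraction of $p^\circ$ is open, this solution converges to $p^\circ$ as well.

(e) *The stochastic process.* By hypothesis, $\pi_n\ge\mathrm{const}\cdot n^{-\alpha}$ for some $\alpha<1/m$. The bound $P_n\ge(\pi_n/2)^m$ gives $\sum P_n=\infty$, so $E$ has probability one. Since $\bar\rho_n=O(1/n)$ and $\alpha<1/3$, conditions (7) and (9) hold. In particular, $\Delta_n\to0$ almost surely.

For the concatenation, $Q$ is the product of the functions $Q$ of the copies, and (5) splits into $r$ copies of the system just studied. Fix one copy, and let $p(n)$ denote its five coordinates. By Lemma 3.1, all limit points of $p(n)$ lie in the triangle. If one of them lies outside $\Gamma$, then (d) and Lemma 3.3, applied to a compact neighborhood of that point, give $p(n)\to p^\circ$.

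Otherwise $p(n)$ approaches $\Gamma$. Let $I$ be a nondegenerate compact interval in $(-1,0)$ or $(0,1)$. For large $k$, the drift of $\psi$ at $p(k)$ is at least some $\gamma>0$ whenever $\psi(p(k))\in I$. If $\psi(p(k))\in I$ for $n\le k<l$, then

$$\psi(p(l))-\psi(p(n))\ge\gamma(t_l-t_n)-o(1)\,(t_l-t_n+1)\qquad(n\to\infty).$$

So $\psi(p(n))$ can neither stay in $I$ forever nor cross $I$ downwards infinitely often. Since its increments tend to zero, it converges to $-1$, $0$ or $1$. Hence $p(n)$ converges to a corner. By (a) and Lemma 3.4, this has probability zero.

Almost surely, then, every copy converges to $p^\circ$, and $P_n\to q^r$. □

**Remark.** Stable equilibria of this kind require forced moves. If $X=\{0,1\}^m$, then $\mu_i=p_iQ_1/(p_iQ_1+(1-p_i)Q_0)$, where $Q_0$ and $Q_1$ do not depend on $p_i$. At an equilibrium with $0<p_i<1$ we have $Q_0=Q_1$, and hence $\partial F_i/\partial p_i=0$. The Jacobian on the smallest face containing the equilibrium thus has trace zero. So only optimal strings can be linearly stable.

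One might hope to restore the guarantee by a different cooling speed. The next theorem rules this out for all monotone schedules.

**Theorem 4.2.** *There is a 0–1 linear program with ten variables such that, for every nonincreasing schedule, $\mathbb P(P_n\to1)<1$.*

**Proof.** Append bits $x_6,\ldots,x_{10}$ to the basic instance, with constraints

$$x_6+x_7+x_8+x_9-3\le x_{10}\le x_i\qquad(i=6,\ldots,9).$$

These force $x_{10}=x_6x_7x_8x_9$. Add $x_6+x_7+x_8+x_9-5x_{10}$ to the cost. The optimal strings are $A$, $B$ and $C$, each followed by $11111$. The function $Q$ is multiplied by $p_6p_7p_8p_9$, and the drift of the first five coordinates is unchanged.

(a) If $\sum\rho_n<\infty$, then $\inf\pi_n>0$. By (3), $P_n$ is bounded away from one.

(b) Let $\sum\rho_n=\infty$, and suppose that (9) holds. Outside $E$ we have $P_n\to0$ almost surely. On $E$, Lemma 3.1 and (12) show that $P_n\to1$ is possible only if every limit point of the first five coordinates is a corner. As $\rho_n\to0$, they must then converge to one corner. This has probability zero, by Lemma 3.4 and part (a) of the preceding proof.

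(c) Suppose that (9) fails. Since $\bar\rho_n=\rho_n$, there is $\gamma>0$ with $\rho_n\ge\gamma\pi_n^3$ for all $n$. Hence

$$\gamma\sum_n\pi_n^4\le\sum_n\rho_n\pi_n=\sum_n(\pi_n-\pi_{n+1})\le1 .$$

With positive probability, all ants in iteration 1 construct $A$ followed by $00000$. Every string that is at least as good ends in $00000$ or $11111$. Until an ant produces the second ending, we therefore have $p_6(n)=\cdots=p_9(n)=\pi_n/2$. The conditional probability that this ending never appears is

$$\prod_{n\ge2}\big(1-(\pi_n/2)^4\big)^S>0 .$$

In that case $P_n\to0$. □

By Lemma 3.1, once an optimum has been found and $\sum\rho_n=\infty$, the limit of $P_n$ cannot be smaller than $2^{-m}$. We now show that this bound is attained up to a polynomial factor.

**Theorem 4.3.** *For each $d\ge2$ there are a binary instance with $m=2^d+5(d+2)$ bits and a number $q_d\le2^{11}m^62^{-m}$ with the following properties.*

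*(i) If $\sum\rho_n=\infty$ and (7) holds, then with positive probability an optimum is found and $P_n\to q_d$. This applies in particular under (1).*

*(ii) For $\rho_n=\alpha/(n\log(n+1))$, with $d$ and $S$ fixed, this probability tends to one as $\alpha\to0$.*

**Proof.** (a) *The instance.* Put $M=2^d$. Take $d+2$ copies of the basic instance, and denote their first bits by $\xi_1,\ldots,\xi_{d+2}$. Append $M$ bits $y_v$, indexed by $v\in\mathbb F_2^d$. There is one new constraint:

$$\xi_{d+1}\ne\xi_{d+2}\quad\Longrightarrow\quad y_{(\xi_1,\ldots,\xi_d)}=\xi_{d+1}.$$

It does not affect the choices within the copies. The cost is the sum of the costs of the copies, plus the Hamming distance from $y$ to the nearest affine function $\mathbb F_2^d\to\mathbb F_2$. A feasible string is optimal exactly when all copies are optimal and $y$ is affine.

(b) *The drift.* Let $p'$ be the pheromone vector of the copies, and let $1/2+\delta_v$ be the share of bit $y_v$. Fix the bits of the copies. The set $J$ of free positions of $y$ has $M$ or $M-1$ elements, and accordingly $2M$ or $M$ affine functions are feasible. Let $\langle\cdot\rangle$ denote the average over these functions, and put $\sigma_v=2y_v-1$.

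A uniformly random affine function takes independent uniform values at any three distinct points. Hence, in both cases, $\langle\sigma_v\rangle=\langle\sigma_v\sigma_{v'}\rangle=0$ for distinct $v,v'\in J$. The ant thus produces an affine $y$ with probability

$$2M2^{-M}\Big\langle\prod_{v\in J}(1+2\delta_v\sigma_v)\Big\rangle=2M2^{-M}\big(1+O(|\delta|^2)\big). \tag{15}$$

Inserting a factor $\sigma_v$ in this average shows that, given that $y$ is affine, a free bit $y_v$ has mean $1/2+\delta_v+O(|\delta|^2)$.

By (15), the law of the copies given optimality is, up to $O(|\delta|^2)$, the product of their separate conditional laws. Let $\beta_v^1(p')$ and $\beta_v^0(p')$ be the probabilities, under this product law, that $y_v$ is forced to 1 and to 0. Let $F'$ be the drift of $d+2$ separate copies. Then (5) reads

$$\dot p'=F'(p')+O(|\delta|^2),\qquad \dot\delta_v=\tfrac12(\beta_v^1-\beta_v^0)-(\beta_v^1+\beta_v^0)\delta_v+O(|\delta|^2). \tag{16}$$

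If the last two copies have equal pheromone vectors, then $\beta_v^1=\beta_v^0$. So the point $p^*$ with all copies at $p^\circ$ and $\delta=0$ is an equilibrium. Its Jacobian is block triangular. The eigenvalues are those of the copies and the negative numbers $-(\beta_v^1+\beta_v^0)$. Hence $p^*$ is asymptotically stable, and

$$q_d:=Q(p^*)=q^{d+2}\,2M2^{-M}\le2^{11}M^62^{-m}.$$

(c) *Proof of (i).* Let $K$ be a small closed ball around $p^*$ in its domain of attraction. Since $p^*=\mu(p^*)\in H$, for every $p$ there is $x\in X^*$ with $(x-p^*)\cdot(p-p^*)\le0$. If such a string is reinforced in every iteration, then

$$|p(n+1)-p^*|^2\le(1-\rho_n)^2|p(n)-p^*|^2+m\rho_n^2 .$$

As $\rho_n\to0$ and $\sum\rho_n=\infty$, this gives $p(n)\to p^*$. For each $N$, with positive probability all ants construct these prescribed strings in all iterations before $N$. Hence the event $E_N\cap\{p(N)\in K\}$ has positive probability for all large $N$. Lemmas 3.2 and 3.3 now give (i).

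(d) *Proof of (ii).* By (16), the solution of (5) starting at $p(1)$ keeps $\delta=0$, and all its copies move identically. By part (d) of the proof of Theorem 4.1, it converges to $p^*$. Let $K\subseteq[1/4,3/4]^m$ be a closed ball around $p(1)$ in the domain of attraction of $p^*$.

Given $\epsilon>0$, choose $N$ with $(1-4^{-m})^{N-1}\le\epsilon$. For small $\alpha$, the points $p(1),\ldots,p(N)$ surely lie in $K$, and so $\mathbb P(E_N)\ge1-\epsilon$. As $\alpha\to0$, both $\bar\rho_N$ and the bound of Lemma 3.2 tend to zero. Lemma 3.3 completes the proof. □

**Remark.** On this instance, $q_d=(2q)^{d+2}P_1<4m\,P_1$. On the event in Theorem 4.3, infinitely many reinforcements of optimal paths thus improve the exponentially small success probability of the very first ant by a factor of less than $4m$.

Our last result shows that non–monotone schedules can restore the guarantee. It applies to arbitrary construction graphs.

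**Theorem 4.4.** *Let $\varepsilon_j\in(0,1)$ satisfy $\varepsilon_j\log j\to\infty$. Choose $n_1<n_2<\cdots$ with $\log n_j\ge\prod_{i\le j}(1-\varepsilon_i)^{-1}$. Put $\rho_{n_j}=\varepsilon_j$, and $\rho_n=4^{-n}$ for all other $n$. Then on every instance, with probability one, $\tau(n)\to\tau[w]$ for some optimal path $w$. In particular, $P_n\to1$.*

**Proof.** (a) For $n>n_1$ we have $\pi_n\ge2/(3\log n)$. As in [3], the bound $P_n\ge(\pi_n/|\mathcal A|)^{|\mathcal V|}$ shows that $E$ has probability one.

By (2), $\tau(n)$ is a convex combination of $\tau(1)$ and the vectors $\tau[w]$. The weight $\Lambda_w(n)$ of $w$ is given by $\Lambda_w(1)=0$ and

$$\Lambda_w(n+1)=(1-\rho_n)\Lambda_w(n)+\rho_n\mathbf 1\{\hat w(n)=w\}.$$

The total weight of the optimal paths is nondecreasing and tends to one almost surely. Once it is at least $1/2$, there is always an optimal path of weight at least $\lambda_0$, where $1/\lambda_0$ is twice the number of optimal paths.

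Suppose that $w$ has weight $\lambda$ and length $L$. Each of its arcs carries pheromone at least $\lambda/L$, and all other arcs together carry at most $1-\lambda$. So an ant follows $w$ with probability at least

$$\big(1+L(1-\lambda)/\lambda\big)^{-L}\ge\exp\big(-L^2(1-\lambda)/\lambda\big). \tag{17}$$

(b) Say that $w$ *wins pulse $i$* if $\hat w(n_i)=w$. An optimal path wins whenever the last ant follows it. Put $R=2|\mathcal V|^2/\lambda_0$, and let $j$ be large, so that in particular $\varepsilon_i\ge4R/\log i$ for all $i\ge j$. Let $w$ be optimal with $\Lambda_w(n_j)\ge\lambda_0$, and write $D_i=1-\Lambda_w(n_i)$.

If $w$ wins pulse $i$, then $D_{i+1}\le(1-\varepsilon_i)D_i+4^{-i}$. Suppose that $w$ wins pulses $j,\ldots,i-1$, and put $\vartheta=e^{-4R/\log i}\ge1/2$. Then $D_i\le1-\lambda_0/2$ and

$$D_i\le\vartheta^{i-j}+\sum_{k=j}^{i-1}4^{-k}\vartheta^{i-k-1}\le2e^{-4R(i-j)/\log i}=:d_{ij}.$$

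By (17), $w$ then wins pulse $i$ with conditional probability at least $e^{-Rd_{ij}}$. For $i\le2j$, we bound $d_{ij}$ by a geometric sequence with ratio $e^{-4R/\log(2j)}$. The terms with $i>2j$ have sum $o(1)$ as $j\to\infty$. Hence

$$R\sum_{i\ge j}d_{ij}\le\tfrac12\log j+O(1),\qquad \sum_{i\ge j+(j/2)^{1/4}}d_{ij}=o(1). \tag{18}$$

(c) Let $J$ be large and $k=\lceil J^{1/4}\rceil$. With probability $1-o(1)$, the optimal paths have total weight at least $1/2$ at time $n_J$. On this event, start a trial at each of the pulses $j=J,J+k,J+2k,\ldots$ up to $2J$. The trial selects an optimal path of largest current weight, and succeeds if this path wins pulses $j,\ldots,j+k-1$.

By (18), each trial succeeds with conditional probability at least $\mathrm{const}\cdot J^{-1/2}$. There are at least $J/k$ trials, so one of them succeeds with probability $1-o(1)$. After the first success, the selected path wins all later pulses with conditional probability $1-o(1)$, again by (18).

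Letting $J\to\infty$, we see that almost surely some optimal $w$ wins all but finitely many pulses. Since $\sum\varepsilon_j=\infty$ and the other factors are summable, $\Lambda_w(n)\to1$. Together with (17), this proves both assertions. □

**Corollary.** *Given numbers $\varepsilon_j\in(0,1)$, consider the schedules that contain $(\varepsilon_j)$ as a subsequence and whose other terms have a finite sum. If $\varepsilon_j\log j\to\infty$, then one such schedule gives $P_n\to1$ almost surely on every instance. If $\varepsilon_j\log j\to0$, then on a fixed binary instance with 24 bits, none of them gives $P_n\to1$, even in probability.*

**Proof.** The first assertion is Theorem 4.4. For the second, take $d=2$ in Theorem 4.3, so that $q_2=q^4/2<1$. If $\sum\rho_n<\infty$, then $P_n$ is bounded away from one by (3). Otherwise Theorem 4.3(i) applies. Indeed, (7) holds because $e^{-\gamma/\varepsilon_j}\le j^{-2}$ for large $j$, and $e^{-\gamma/\rho_n}\le\rho_n/\gamma$ for the other terms. □

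## 5 Conclusion

The first–found rule is an essential hypothesis of the convergence theorem for GBAS/tdev. With the last–found rule, a schedule has two tasks. It must cool slowly enough for an optimum to be found, and it must leave enough randomness in the pheromone to escape from stable mixtures of optimal paths. On the instance of Theorem 4.2, no nonincreasing schedule achieves almost sure convergence. Within the range (1), the limiting success probability can be as small as that of Random Search, up to a polynomial factor. Sparse pulses accomplish both tasks, and their critical size is of order $1/\log j$.

Our counterexamples rely on forced moves in the chain graph. We do not know whether (1) gives $P_n\to1$ under the last–found rule for all unconstrained binary instances, where degenerate equilibria remain to be excluded. The same question is open for the usual construction graph of the traveling salesperson problem. We have not treated GBAS/tdlb, the second variant in [3], whose evaporation factor is constant.
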